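# A SHORT PROOF OF THE COVARIANCE APPROXIMATION FOR FORGETTING FACTOR RLS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Guo, Ljung and Priouret proved that the tracking error covariance of recursive least squares (RLS) with forgetting factor $1-\mu$ is approximated at all times by a deterministic linear recursion. The discrepancy is of order $\sqrt\mu$ times the usual bound on the covariance. They assume martingale difference disturbances with deterministic conditional covariances, moment bounds on the signals and on the $P$-matrix, and square-root growth of the centred sums of regressor products. This paper gives a short, self-contained proof of that theorem and of its two excitation criteria. The proof rests on two identities: (1) the information matrix for a given $\mu$ is a convex combination of information matrices for any larger $\mu$; (2) the approximation error is exactly a sum of two terms, each controlled by the fluctuation of the information matrix. As by-products, the $P$-matrix need only be bounded at the largest $\mu$ considered, the moment orders required of the signals are halved, and the constants are explicit.

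KEY WORDS  Recursive least squares  Forgetting factor  Tracking error  Convexity

## 1. INTRODUCTION

Let scalar observations be generated by a regression with a drifting parameter,

$$y(t)=\varphi^{\mathrm T}(t)\theta(t-1)+e(t),\qquad \theta(t)=\theta(t-1)+\gamma w(t),\qquad t\ge 1 \tag{1}$$

where $\varphi(t),\theta(t),w(t)\in\mathbb R^d$ and $\gamma\ge0$. For $\mu\in(0,1)$ and $\lambda=1-\mu$, the RLS algorithm is

$$\hat\theta(t)=\hat\theta(t-1)+\mu P(t)\varphi(t)[y(t)-\varphi^{\mathrm T}(t)\hat\theta(t-1)] \tag{2}$$

$$R(t)=\lambda R(t-1)+\mu\varphi(t)\varphi^{\mathrm T}(t),\qquad P(t)=R^{-1}(t) \tag{3}$$

where $\hat\theta(0)$ and $R(0)>0$ are deterministic. The object of interest is $\Pi(t)=E[\tilde\theta(t)\tilde\theta^{\mathrm T}(t)]$, with $\tilde\theta(t)=\theta(t)-\hat\theta(t)$.

Ljung and Priouret [1] studied a deterministic approximation $\hat\Pi(t)$ of this matrix under an assumption on the moments of the tracking error itself. Guo, Ljung and Priouret [2] removed that assumption for RLS. Their main result is Theorem 4 of Reference 2, which bounds $\Pi(t)-\hat\Pi(t)$, together with their Theorem 1, which supplies the required moment bound on $P(t)$ uniformly in $\mu$. Related excitation conditions were considered by Macchi and Eweda [3], Niedźwiecki and Guo [4] and Guo [5]. Later work turned to general families of algorithms: Guo and Ljung [6] use the stability of random matrix products, and Aguech, Moulines and Priouret [7] use perturbation expansions. For the RLS theorem under its original hypotheses, the simplest earlier proof we know is that of Reference 2.

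We prove both parts of this result from first principles, using no inequalities beyond those of Jensen, Hölder and Minkowski. Section 2 shows that uniformity in $\mu$ is automatic, after which each excitation criterion follows from a one-step estimate. Section 3 bounds a fourth moment by expanding a square. Section 4 computes $\Pi(t)-\hat\Pi(t)$ exactly and estimates the result. Ingredients retained from Reference 2 are identified where they are used.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\lambda_{\min}$ for the smallest eigenvalue. Also, $\|X\|_p=(E\|X\|^p)^{1/p}$ and $z_p^*=\sup_t\|z(t)\|_p$ for a process $\{z(t)\}$.

## 2. MOMENT BOUNDS FOR $P(t)$

To compare different values of $\mu$, we write $R_\mu(t)$ and $P_\mu(t)$ for the matrices (3), always formed from the same regressors and the same $R(0)$.

On positive definite matrices $\lambda_{\min}$ is concave, being a minimum of linear functions. Since $u\mapsto u^{-p}$ is convex and decreasing,

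$$R\mapsto\|R^{-1}\|^p=\lambda_{\min}^{-p}(R)\quad\text{is convex for every }p\ge1 \tag{4}$$

Our first result needs no assumption on the regressors.

### Lemma 1

If $0<\mu\le\mu_0<1$ and $p\ge1$, then

$$\sup_t\|P_\mu(t)\|_p\le\sup_t\|P_{\mu_0}(t)\|_p$$

*Proof.* Put $s=\mu/\mu_0$ and $Y(t)=R_\mu(t)-sR_{\mu_0}(t)$. The regressor terms in (3) cancel, leaving

$$Y(t)=\lambda Y(t-1)+(1-s)\mu R_{\mu_0}(t-1),\qquad Y(0)=(1-s)R(0)$$

Therefore

$$R_\mu(t)=sR_{\mu_0}(t)+(1-s)\Big[\lambda^tR_{\mu_0}(0)+\sum_{k=0}^{t-1}\mu\lambda^{t-1-k}R_{\mu_0}(k)\Big] \tag{5}$$

The coefficients are non-negative and sum to one. Apply (4) and take expectations. □

For an integer $h\ge1$ set

$$a(t)=\lambda_{\min}\Big(\sum_{i=t+1}^{t+h}\varphi(i)\varphi^{\mathrm T}(i)\Big),\qquad t\ge0$$

The two excitation conditions of Reference 2 are the following.

$E_1(p)$. For some $h$, $\sup_tE[a^{-p}(t)]<\infty$.

$E_2$. For some $h$, $\alpha>0$ and $\delta\in(0,1]$, and some filtration $\{\mathscr G_t\}$ to which $\{\varphi(t)\}$ is adapted, $\Pr\{a(t)\ge\alpha\mid\mathscr G_t\}\ge\delta$ a.s. for all $t$.

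### Theorem 1

Let $p\ge1$. Suppose that either

(i) $E_1(p)$ holds and $0<\mu_0<1$, or

(ii) $E_2$ holds and $0<\mu_0<1-(1-\delta)^{1/(ph)}$.

Then $\sup_{\mu\in(0,\mu_0]}\sup_t\|P_\mu(t)\|_p<\infty$.

*Proof.* By Lemma 1 we may take $\mu=\mu_0$. Put $\rho=(1-\mu_0)^h$, $r(t)=\lambda_{\min}(R(t))$ and $m(t)=E[r^{-p}(t)]=E\|P(t)\|^p$. Iterating (3) gives

$$r(t+h)\ge\rho\,[r(t)+\mu_0a(t)]$$

In case (i) it follows that $m(t+h)\le(\rho\mu_0)^{-p}E[a^{-p}(t)]$. In case (ii), keep the first summand on $\{a(t)<\alpha\}$ and the second on its complement. Conditioning on $\mathscr G_t$ gives

$$m(t+h)\le(1-\delta)\rho^{-p}m(t)+(\rho\mu_0\alpha)^{-p}$$

and $(1-\delta)\rho^{-p}<1$ by the choice of $\mu_0$. Since $m(t)\le\rho^{-p}\|P(0)\|^p$ for $0\le t<h$, the sequence $m(t)$ is bounded in both cases. □

### Remarks

(a) Identity (5) expresses a classical property of the geometric distribution, its discrete self-decomposability in the sense of Steutel and van Harn [8].

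(b) The splitting on $\{a(t)<\alpha\}$ is used at the end of Appendix I of Reference 2, for $\mu$ bounded away from zero. Most of the work there concerns $\mu\to0$, and $E_1(p)$ requires another argument for that limit. Lemma 1 replaces both.

(c) Remark (d) in Section 2 of Reference 2 notes that weaker excitation conditions [5] give moment bounds at a fixed $\mu$, and leaves open how to analyse performance without uniformity in $\mu$. By Lemma 1, a bound at one value $\mu_0$ always holds uniformly on $(0,\mu_0]$.

## 3. A BOUND FOR THE WEIGHTED TRACKING ERROR

From now on $\{\mathscr F_t\}_{t\ge0}$ is a filtration such that $\theta(0)$ is $\mathscr F_0$-measurable and, for $t\ge1$, $\varphi(t)$ is $\mathscr F_{t-1}$-measurable and $e(t)$, $w(t)$ are $\mathscr F_t$-measurable. The condition on $\theta(0)$ is tacit in Reference 2 and cannot simply be dropped (see the Appendix). The disturbances satisfy the following condition.

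(H) There are deterministic $R_e(t)$ and $R_w(t)$ such that, a.s. for all $t\ge1$,

$$E[e(t)\mid\mathscr F_{t-1}]=0,\qquad E[w(t)\mid\mathscr F_{t-1}]=E[e(t)w(t)\mid\mathscr F_{t-1}]=0$$

$$E[e^2(t)\mid\mathscr F_{t-1}]=R_e(t),\qquad E[w(t)w^{\mathrm T}(t)\mid\mathscr F_{t-1}]=R_w(t)$$

As in Reference 2, we work with the weighted error $x(t)=R(t)\tilde\theta(t)$. Equations (1) and (2) give

$$\tilde\theta(t)=[I-\mu P(t)\varphi(t)\varphi^{\mathrm T}(t)]\tilde\theta(t-1)-\mu P(t)\varphi(t)e(t)+\gamma w(t)$$

Multiplying by $R(t)$ and using (3), we obtain

$$x(t)=\lambda x(t-1)+\xi(t),\qquad \xi(t)=\gamma R(t)w(t)-\mu\varphi(t)e(t) \tag{6}$$

Here $x(t-1)$, $R(t)$ and $\varphi(t)$ are $\mathscr F_{t-1}$-measurable.

### Lemma 2

Let (H) hold, and let $\varphi_{16}^*$, $e_8^*$, $w_8^*$ and $\|\tilde\theta(0)\|_4$ be finite. Put

$$B=\max\{\varphi_8^*e_8^*,\ \|R(0)\|w_8^*,\ (\varphi_{16}^*)^2w_8^*\}$$

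Then for all $\mu\in(0,1)$ and $t\ge0$

$$\|x(t)\|_4^2\le V(t)\triangleq\lambda^{2t}\|R(0)\|^2\|\tilde\theta(0)\|_4^2+8B^2(\mu+\gamma^2/\mu) \tag{7}$$

*Proof.* By (3), $R(t)$ is a convex combination of $R(0)$ and the matrices $\varphi(k)\varphi^{\mathrm T}(k)$. Hence $\|R(t)\|_8\le\max\{\|R(0)\|,(\varphi_{16}^*)^2\}$, and so $\|\xi(t)\|_4\le B(\mu+\gamma)$. In particular, every $x(t)$ lies in $L_4$.

Put $u=\lambda\|x(t-1)\|_4$ and $v=\|\xi(t)\|_4$. Square the equality

$$\|x(t)\|^2=\lambda^2\|x(t-1)\|^2+2\lambda x^{\mathrm T}(t-1)\xi(t)+\|\xi(t)\|^2$$

and take expectations. The term linear in $\xi(t)$ vanishes, since $E[\xi(t)\mid\mathscr F_{t-1}]=0$. Hölder's inequality and $4uv^3\le2u^2v^2+2v^4$ give

$$E\|x(t)\|^4\le u^4+6u^2v^2+4uv^3+v^4\le(u^2+4v^2)^2$$

Thus $\|x(t)\|_4^2\le\lambda^2\|x(t-1)\|_4^2+8B^2(\mu^2+\gamma^2)$. Iterate and use $\sum_{j\ge0}\lambda^{2j}\le1/\mu$. □

*Remark.* The one-step inequality is an elementary case, with a non-optimal constant, of the known smoothness inequality for $L_p$-norms; see Pinelis [9] and Rio [10]. Lemma 2 also gives the usual tracking bound $\|\Pi(t)\|\le\|P(t)\|_4^2V(t)$.

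## 4. APPROXIMATION OF THE ERROR COVARIANCE

Put

$$S(t)=E[\varphi(t)\varphi^{\mathrm T}(t)],\qquad \bar R(t)=ER(t),\qquad \bar P(t)=\bar R^{-1}(t),\qquad \bar A(t)=I-\mu\bar P(t)S(t)$$

so that $\bar R(t)=\lambda\bar R(t-1)+\mu S(t)$ and $\bar R(0)=R(0)$. The approximation of References 1 and 2 is given by $\hat\Pi(0)=\Pi(0)$ and

$$\hat\Pi(t)=\bar A(t)\hat\Pi(t-1)\bar A^{\mathrm T}(t)+\mu^2R_e(t)\bar P(t)S(t)\bar P(t)+\gamma^2R_w(t) \tag{8}$$

### Theorem 2

Assume (H) and the following:

(i) $K\triangleq\sup_t\|P_{\mu_0}(t)\|_8<\infty$ for some $\mu_0\in(0,1)$

(ii) $\varphi_{16}^*$, $e_8^*$, $w_8^*$ and $\|\tilde\theta(0)\|_4$ are finite

(iii) for some constant $L$ and all $m\ge0$, $n\ge1$,

$$\Big\|\sum_{i=m+1}^{m+n}[\varphi(i)\varphi^{\mathrm T}(i)-S(i)]\Big\|_4\le L\sqrt n$$

Then for all $\mu\in(0,\mu_0]$, $\gamma\ge0$ and $t\ge1$, with $V(t)$ as in (7),

$$\|\Pi(t)-\hat\Pi(t)\|\le2K^3L\sqrt\mu\,V(t)+(KLw_2^*)^2\gamma^2 \tag{9}$$

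In particular, with $c$ depending only on $K$, $L$, $B$, $w_2^*$ and $\|R(0)\|$,

$$\|\Pi(t)-\hat\Pi(t)\|\le c\sqrt\mu\,\big[(1-\mu)^{2t}\|\tilde\theta(0)\|_4^2+\mu+\gamma^2/\mu\big] \tag{10}$$

*Remark.* This contains Theorem 4 of Reference 2. That theorem assumes (i) uniformly over $(0,\mu_0]$, finiteness of $\varphi_{32}^*$, $e_{16}^*$ and $w_{16}^*$, and the same condition (iii), called there membership of $\mathcal M_4$. Its conclusion is (10) with the larger norm $\|\tilde\theta(0)\|_8$. Condition (i) follows from either case of Theorem 1 with $p=8$.

*Proof.* Let $\Delta(t)=R(t)-\bar R(t)$.

*Step 1: an exact formula.* By (6) and (H), the matrix $X(t)=E[x(t)x^{\mathrm T}(t)]$ satisfies

$$X(t)=\lambda^2X(t-1)+\mu^2R_e(t)S(t)+\gamma^2E[R(t)R_w(t)R(t)]$$

Since $\bar R(t)\bar A(t)=\lambda\bar R(t-1)$, equation (8) shows that $\hat X(t)=\bar R(t)\hat\Pi(t)\bar R(t)$ satisfies

$$\hat X(t)=\lambda^2\hat X(t-1)+\mu^2R_e(t)S(t)+\gamma^2\bar R(t)R_w(t)\bar R(t)$$

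The initial values agree. Because $E\Delta(t)=0$, the driving terms differ by exactly $\gamma^2E[\Delta(t)R_w(t)\Delta(t)]$. Omitting the argument $t$, we have $\Pi=E[Pxx^{\mathrm T}P]$ and $\hat\Pi=\bar P\hat X\bar P$. Adding and subtracting $\bar PX\bar P$ therefore gives

$$\Pi-\hat\Pi=E[Pxx^{\mathrm T}P-\bar Pxx^{\mathrm T}\bar P]+\gamma^2\bar P\Big(\sum_{k=1}^t\lambda^{2(t-k)}E[\Delta(k)R_w(k)\Delta(k)]\Big)\bar P \tag{11}$$

*Step 2: the size of $\Delta$.* Put $D(i)=\varphi(i)\varphi^{\mathrm T}(i)-S(i)$. The weights $\pi_n=\mu\lambda^{n-1}$, $n\ge1$, form a probability distribution with mean $1/\mu$ and tails $\sum_{n>j}\pi_n=\lambda^j$. Hence

$$\Delta(t)=\mu\sum_{j=0}^{t-1}\lambda^jD(t-j)=\mu\sum_{n\ge1}\pi_n\sum_{j=0}^{\min(n,t)-1}D(t-j)$$

By (iii) and the inequalities of Minkowski and Jensen, for every $t$,

$$\|\Delta(t)\|_4\le\mu L\sum_{n\ge1}\pi_n\sqrt n\le L\sqrt\mu \tag{12}$$

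*Step 3: the two terms of (11).* Lemma 1 gives $\|P\|_8\le K$. By (4) and Jensen's inequality, $\|\bar P\|\le E\|P\|\le K$. Now

$$Pxx^{\mathrm T}P-\bar Pxx^{\mathrm T}\bar P=(P-\bar P)xx^{\mathrm T}P+\bar Pxx^{\mathrm T}(P-\bar P),\qquad P-\bar P=-\bar P\Delta P$$

By Hölder's inequality with $\frac14+\frac18+\frac18+\frac12=1$, followed by (12) and (7), the first term of (11) has norm at most

$$K\,E\big[\|\Delta\|\,\|P\|\,(\|P\|+K)\,\|x\|^2\big]\le2K^3\|\Delta\|_4\|x\|_4^2\le2K^3L\sqrt\mu\,V(t)$$

Since $\|R_w(k)\|\le(w_2^*)^2$, the second term has norm at most

$$\gamma^2K^2(w_2^*)^2L^2\mu\sum_{j\ge0}\lambda^{2j}\le(KLw_2^*)^2\gamma^2$$

This proves (9), and (10) follows because $\gamma^2\le\sqrt\mu\,(\gamma^2/\mu)$. □

*Remark.* Step 2 is the summation by parts of Reference 2, written as an average. The recursion for $\hat X(t)$ also occurs there, in the proof of Theorem 5, where it serves to evaluate $\hat\Pi(t)$ for constant covariances. The point of Step 1 is to compare it directly with the recursion for $X(t)$.

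## 5. CONCLUSIONS

The main result of Guo, Ljung and Priouret follows from the identities (5) and (11) and a few elementary estimates. It is recovered for all times, all drift speeds and the full original range of $\mu$.

Identity (5) removes the analysis of the limit $\mu\to0$ from the study of $P(t)$. Identity (11) removes the auxiliary random process whose covariance is $\hat\Pi(t)$, and with it the estimates of that process and of its distance from $\tilde\theta(t)$. The single moment bound (7) then takes the place of the general $L_p$ tracking theorem and the Burkholder inequality used in Reference 2. The bound on $\bar P(t)$, obtained there by deriving an excitation condition and repeating the boundedness argument, becomes an instance of Jensen's inequality.

Both identities depend on the linearity of (3) and (6). The argument is therefore specific to RLS and does not replace the theories of References 6 and 7 for other algorithms.

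## APPENDIX: THE CONDITION ON THE INITIAL PARAMETER

Reference 2 uses the filtration generated by $e(s)$, $w(s)$ and $\varphi(s+1)$, $s\le t$. It treats the initial error as uncorrelated with the later driving terms when it identifies $\hat\Pi(t)$ as a covariance. Our convention covers any $\theta(0)$ that is measurable at time zero for this filtration. After enlarging the filtration, it also covers any $\theta(0)$ independent of the signals.

Some such convention is needed. Take $d=1$, $\varphi(t)\equiv1$, $R(0)=1$ and $e(t)\equiv0$. Let the $w(k)$ be independent symmetric signs, and let $\tilde\theta(0)=\sum_{k\ge1}w(k)/k$, which has moments of all orders. All hypotheses of Theorem 2 hold for the filtration generated by $w$, except the measurability of $\theta(0)$. For $\mu=\gamma^2=1/t$ and $t\ge2$,

$$\Pi(t)-\hat\Pi(t)=2\gamma\lambda^t\sum_{k=1}^t\frac{\lambda^{t-k}}k\ge\frac18\sqrt\mu\,\log t$$

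The right-hand side of (10), however, is $O(\sqrt\mu)$, even with $\|\tilde\theta(0)\|_8$ in place of $\|\tilde\theta(0)\|_4$.

## REFERENCES

1. Ljung, L., and P. Priouret, 'A result on the mean square error obtained using general tracking algorithms', *Int. J. Adapt. Control Signal Process.*, **5**, 231–250 (1991).
2. Guo, L., L. Ljung and P. Priouret, 'Performance analysis of the forgetting factor RLS algorithm', *Int. J. Adapt. Control Signal Process.*, **7**, 525–537 (1993).
3. Macchi, O., and E. Eweda, 'Compared speed and accuracy of RLS and LMS algorithms with constant forgetting factors', *APII*, **22**, 255–267 (1988).
4. Niedźwiecki, M., and L. Guo, 'Nonasymptotic results for finite-memory WLS filters', *IEEE Trans. Automatic Control*, **36**, 198–206 (1991).
5. Guo, L., 'Stability of recursive stochastic tracking algorithms', *SIAM J. Control Optim.*, **32**, 1195–1225 (1994).
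6. Guo, L., and L. Ljung, 'Performance analysis of general tracking algorithms', *IEEE Trans. Automatic Control*, **40**, 1388–1402 (1995).
7. Aguech, R., E. Moulines and P. Priouret, 'On a perturbation approach for the analysis of stochastic tracking algorithms', *SIAM J. Control Optim.*, **39**, 872–899 (2000).
8. Steutel, F. W., and K. van Harn, 'Discrete analogues of self-decomposability and stability', *Ann. Probab.*, **7**, 893–899 (1979).
9. Pinelis, I., 'Optimum bounds for the distributions of martingales in Banach spaces', *Ann. Probab.*, **22**, 1679–1706 (1994).
10. Rio, E., 'Moment inequalities for sums of dependent random variables under projective conditions', *J. Theoret. Probab.*, **22**, 146–163 (2009).
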